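\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\def\Bx{{\bf x}}
\def\By{{\bf y}}
\def\Bz{{\bf z}}

\title{Real zeros and rapid mixing for two-way change-point models of
ladder determinantal tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact inference for a two-way change-point model uses two conditional
distributions: that of the subtable sum given the margins, and that of the
table given the margins and the subtable sum. For ladder determinantal
tables, Aoki and Hibi proved that basic moves connect the support of the
second. We prove two theorems that hold for every ladder, every poset ideal
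as the subtable, and all margins. First, the subtable sum is distributed as
a sum of independent Bernoulli variables, even when the cells carry totally
positive weights. This follows from a two-sided extension of the monotone
column permanent theorem, for which we also prove a converse. Second, the
Markov chain with basic moves mixes in polynomial time on every fiber.
\end{abstract}

\section{Introduction}
The two-way change-point model of Hirotsu (\cite{Hirotsu}) adds one
parameter $\gamma$ to the independence model of an ordered contingency
table. Its sufficient statistic is the sum $x_B$ of the frequencies in a
corner $B$ of the table. To test or estimate $\gamma$, one needs the
distribution of $x_B$ given the row and column sums. To test the model
itself, one conditions also on $x_B$ and samples tables by the method of
Diaconis and Sturmfels (\cite{DS}).

Hara, Takemura and Yoshida (\cite{HTY}) determined when the basic moves
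suffice for this method in a complete table. Aoki and Hibi (\cite{AH})
proved that they suffice when the cells form a ladder and $B$ is a poset
ideal of it. Such theorems show that the chain converges, but give no
useful rate. They also leave open the shape of the distribution of $x_B$.
Both questions matter most for large sparse tables, where the usual
asymptotics are not available. We answer both in the setting of \cite{AH},
with no assumption on the margins.

Our first result is that the generating polynomial of $x_B$ has only real
zeros. For a $2\times2$ table this is a known property of the
hypergeometric distribution (\cite{VM}), on which Kou and Ying (\cite{KY})
based their asymptotic theory. For complete tables it is the theorem of
Haglund, Ono and Wagner (\cite{HOW}) on hit polynomials of Ferrers boards.
That theorem led to the monotone column permanent conjecture, proved by
Br\"and\'en, Haglund, Visontai and Wagner (\cite{BHVW}). In their theorem
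the coefficient of the variable is constant down each column, which fails
in a ladder. We remove this restriction, and we characterize the tables for
which the zeros remain real whatever rows outside $B$ are added. The
closest result with structural zeros that we know is due to Alexandersson,
Jal and Quemener (\cite[Theorem 29]{AJQ}), for two nested Ferrers boards
with a common corner. Their staircase runs in the other direction from
ours, and we shall see that their statement does not extend to ladders.

Our second result is that the chain of \cite{AH} mixes in polynomial time.
Without the subtable sum, the corresponding statement for perfect matchings
was conjectured by Diaconis, Graham and Holmes (\cite{DGH}) and proved by
Dyer, Jerrum and M\"uller (\cite{DJM}). Fixing $x_B$ amounts to prescribing
the number of edges of one color in the matching, a problem studied for
other graphs by Bhatnagar, Randall, Vazirani and Vigoda (\cite{BRVV}).
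Connectivity alone does not give rapid mixing: there are patterns with
convex rows and columns on which basic moves connect all tables but need
exponential time (\cite[Section 2.3]{DJM}).

Section 2 fixes the notation. Section 3 states the theorems and derives
their statistical consequences, and Section 4 contains examples. The two
main proofs are given in the appendices.

\section{Preliminaries}
\subsection{Conditional distributions for incomplete tables with a subtable}
Let $S\subset\{1,\dots,I\}\times\{1,\dots,J\}$ be the set of cells other
than the structural zeros, and let $B\subset S$. We allow known weights
$w_{ij}$, positive on $S$ and zero elsewhere. The {\em unweighted} case is
$w_{ij}=1$ on $S$. The entries of a table $\Bx=(x_{ij})$ are independent
Poisson variables with means
\[
 w_{ij}\exp\{\alpha_i+\beta_j+\gamma{\bf 1}_B(i,j)\}.
\]
Write $x_{i+}$ and $x_{+j}$ for the margins, $N\ge1$ for the total
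frequency, and $x_B=\sum_{(i,j)\in B}x_{ij}$. Put $n=I+J+N$.

Fix the margins of an observed table and define
\[
 Z(t)=\sum_{\Bx}t^{x_B}\prod_{(i,j)\in S}\frac{w_{ij}^{x_{ij}}}{x_{ij}!},
\]
where the sum is over the tables with these margins. Given the margins,
$x_B$ has probability generating function $Z(e^\gamma t)/Z(e^\gamma)$. The
tables with these margins and with the observed value $x_B=k$ form the
{\em fiber}. The conditional distribution on it is
$\mu(\Bx)\propto\prod w_{ij}^{x_{ij}}/x_{ij}!$.

These objects can be expressed by permanents. Put
\begin{equation}\label{eq:ab}
 a_{ij}=w_{ij}{\bf 1}_{S\setminus B}(i,j),\qquad
 b_{ij}=w_{ij}{\bf 1}_B(i,j).
\end{equation}
Repeat the $i$-th row $x_{i+}$ times and the $j$-th column $x_{+j}$ times,
keeping their order. We call the resulting $N\times N$ array the
{\em expanded table}. Each $\Bx$ is the image of exactly
$\prod x_{i+}!\prod x_{+j}!/\prod x_{ij}!$ permutations in the expanded
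table. Hence $Z(t)$ is a positive multiple of the permanent of the
expansion of $(a_{ij}+tb_{ij})$.

A real polynomial is {\em real-rooted} if it is identically zero or has
only real zeros. By Hurwitz's theorem, this property is preserved under
limits of polynomials of bounded degree.

\subsection{Ladder determinantal tables and their Markov chain}
As in \cite{AH}, $S$ is a {\em ladder} if it contains $(1,1)$ and $(I,J)$
and
\[
 S=\{(i,j):\ell_i\le j\le u_i\},\qquad
 \ell_i\le\ell_{i+1}\le u_i\le u_{i+1}.
\]
Cells are ordered componentwise, and a ladder is closed under meets and
joins. The set $B$ is a {\em poset ideal} of $S$ if it contains $(i,j)\in
S$ whenever $(i,j)\le(i',j')$ for some $(i',j')\in B$. The change-point
model is the case $B=\{(i,j)\in S:i\le i^*,\ j\le j^*\}$.

The weights are {\em totally positive of order two}, or TP$_2$, if
\[
 w_{ij}w_{i'j'}\ge w_{ij'}w_{i'j}\qquad(i<i',\ j<j').
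\]
Examples are the indicator of a ladder, the linear-by-linear association
$\exp(\xi_i\eta_j)$ with increasing scores, the weights
$\exp\{-\varphi(i-j)\}$ with $\varphi$ convex, and products of these.

A {\em basic move} has $+1$ at two opposite corners of a rectangle, $-1$ at
the other two, and $0$ elsewhere. Let ${\cal B}^*$ be the set of basic
moves, of both signs, that are supported in $S$ and preserve $x_B$.

\begin{Theorem}[{\cite[Section 3]{AH}}]\label{thm:AH}
If $S$ is a ladder and $B$ is a poset ideal of $S$, then the moves in
${\cal B}^*$ connect every fiber.
\end{Theorem}

For $B=\emptyset$ or $B=S$ this goes back to \cite{Hibi}. The
{\em basic chain} is the lazy Metropolis chain for these moves. With
probability $1/2$ it stays at $\Bx$. Otherwise it chooses
$\Bz\in{\cal B}^*$ uniformly and, if $\Bx+\Bz$ is nonnegative, goes there
with probability $\min\{1,\mu(\Bx+\Bz)/\mu(\Bx)\}$.

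\section{Real zeros and mixing time of two-way change-point models}
We begin with a theorem on permanents. By a {\em pencil} we mean a matrix
$(a_{ij}+tb_{ij})$, not necessarily square, with all $a_{ij},b_{ij}\ge0$.

\begin{Definition}
For two rows of a pencil, write $i\to i'$ if
\begin{equation}\label{eq:order}
 b_{ij}a_{i'j'}\ge a_{ij'}b_{i'j}\qquad\mbox{for all columns } j,j'.
\end{equation}
The pencil is {\em ordered} if $i\to i'$ or $i'\to i$ holds for every two
rows. An {\em extension} of a pencil is a square matrix obtained by
choosing rows and columns, with repetitions allowed, and then appending any
number of rows of nonnegative constants.
\end{Definition}

\begin{Theorem}\label{thm:per}
{\rm (a)} Every extension of an ordered pencil has a real-rooted permanent.

{\rm (b)} Suppose that $a_{ij}b_{ij}=0$ for all $i,j$, as in
{\rm(\ref{eq:ab})}. If the pencil is not ordered, then it has an extension
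of size at most $4$ whose permanent is not real-rooted.
\end{Theorem}

We prove this in Appendix \ref{app:per}. In particular,
$\per(a_{ij}+tb_{ij})$ is real-rooted whenever $a_{ij}\ge0$ is
nondecreasing in $i$ and $b_{ij}\ge0$ is nonincreasing in $i$. The monotone
column permanent theorem is equivalent to the case where $b_{ij}$ does not
depend on $i$.

Both of our results on ladders come from the next lemma. Call a row or a
column {\em mixed} if it meets both $B$ and $S\setminus B$.

\begin{Lemma}\label{lem:mixed}
Let the weights be TP$_2$ and let $B$ be a poset ideal of $S$. Then
$i\to i'$ holds in {\rm(\ref{eq:ab})} for all $i<i'$. If both rows are
mixed, then
\begin{equation}\label{eq:slide}
 (i',j)\in B\Rightarrow(i,j)\in B,\qquad
 (i,j')\in S\setminus B\Rightarrow(i',j')\in S\setminus B.
\end{equation}
The same holds with rows and columns interchanged.
\end{Lemma}

\begin{proof}
Suppose that the right side of (\ref{eq:order}) is positive. Then
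$(i,j')\in S\setminus B$ and $(i',j)\in B$. As $B$ is an ideal, $j<j'$.
Therefore $w_{ij}w_{i'j'}\ge w_{ij'}w_{i'j}>0$. The meet $(i,j)$ lies in
$B$ and the join $(i',j')$ does not, which gives (\ref{eq:order}). For
mixed rows, either hypothesis in (\ref{eq:slide}) can be completed to such
a pair of cells.
\end{proof}

\begin{Theorem}\label{thm:real}
Let the weights be TP$_2$, for instance those of an unweighted ladder, and
let $B$ be a poset ideal of $S$. Then $Z(t)$ is real-rooted for all
margins. For every $\gamma$, the conditional distribution of $x_B$ given
the margins is that of a sum of independent Bernoulli variables. The same
holds whenever the pencil {\rm(\ref{eq:ab})} is ordered.
\end{Theorem}

\begin{proof}
The expanded table is an extension, so Lemma \ref{lem:mixed} and Theorem
\ref{thm:per} apply. The coefficients of $Z$ are nonnegative, and hence
$Z(t)$ is a constant times $\prod_s(t+\zeta_s)$ with $\zeta_s\ge0$. Each
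factor corresponds to a Bernoulli variable with success probability
$e^\gamma/(e^\gamma+\zeta_s)$.
\end{proof}

Thus the conditional variance alone controls inference on $\gamma$,
regardless of the number of nuisance parameters or the sparsity of the
table. Put $\psi(\gamma)=\log Z(e^\gamma)$. The conditional maximum
likelihood estimator $\hat\gamma\in[-\infty,\infty]$ is defined by
$\psi'(\hat\gamma)=x_B$. Let $\Phi$ be the standard normal distribution
function.

\begin{Corollary}
In Theorem \ref{thm:real}, suppose that $\sigma^2=\psi''(\gamma)>0$. Then,
conditionally on the margins,
\[
 \sup_y\Bigl|\Pr\Bigl(\frac{x_B-\psi'(\gamma)}{\sigma}\le y\Bigr)
 -\Phi(y)\Bigr|\le\frac{0.56}{\sigma},
\]
and $\Pr(|\hat\gamma-\gamma|\ge\delta)\le2\exp(-\sigma^2\delta^2/4)$ for
$0<\delta\le1$.
\end{Corollary}

\begin{proof}
The third absolute central moment of a Bernoulli variable is at most its
variance. So the first bound is the Berry--Esseen inequality for
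independent summands, with the constant of \cite{Shevtsova}. For the same
reason $|\psi'''|\le\psi''$, whence $\psi''(\gamma+y)\ge\sigma^2e^{-|y|}$.
Markov's inequality for $e^{\delta x_B}$ gives
\begin{align*}
 \log\Pr(\hat\gamma\ge\gamma+\delta)
 &\le\psi(\gamma+\delta)-\psi(\gamma)-\delta\psi'(\gamma+\delta)\\
 &=-\int_0^\delta y\,\psi''(\gamma+y)\,dy\le-(1-2/e)\sigma^2\delta^2.
\end{align*}
Here $1-2/e>1/4$. The other tail is treated in the same way.
\end{proof}

Real zeros also give a sampler for the fiber, by the tilting argument that
Jerrum and Sinclair (\cite{JS}) used for matchings of a given size. Note
that no condition is placed on the structural zeros in the rows that are
not mixed.

\begin{Corollary}\label{cor:sample}
Suppose that the pencil {\rm(\ref{eq:ab})} is ordered and that the weights
are integers at most $W$. Then one can sample from $\mu$, within total
variation distance $\varepsilon$, in time polynomial in $n$, $\log W$ and
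$1/\varepsilon$.
\end{Corollary}

\begin{proof}
Let $\sum p_lt^l$ be the permanent of the expanded table. The $p_l$ are
integers at most $K=N!W^N$. By Theorem \ref{thm:real} they form a
log-concave sequence without internal zeros. Since $p_k>0$, there is
$t^*\in[1/K,K]$ with $p_{k-1}/p_k\le t^*\le p_k/p_{k+1}$, and the $k$-th
term is a largest term at $t^*$. Hence, for one of the values
$t=(1+1/N)^s$ with $s$ an integer and $|s|\le\lceil N\log_2K\rceil$, this
term is at least a fraction $1/(e(N+1))$ of the permanent.

Choose $s$ uniformly, draw a permutation with probability proportional to
its term in the permanent, and accept it if $x_B=k$. An accepted table has
distribution $\mu$, and the probability of acceptance is at least inverse
polynomial. By \cite{JSV}, such a permutation can be drawn for any
nonnegative rational matrix, with error $\varepsilon'$, in time polynomial
in the input length and $1/\varepsilon'$. Polynomially many trials
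therefore suffice.
\end{proof}

For unweighted ladders there is no need to leave the fiber.

\begin{Theorem}\label{thm:mix}
There is an absolute constant $c$ with the following property. Let $S$ be
an unweighted ladder and $B$ a poset ideal of $S$. On every fiber and from
every initial table, the basic chain is within total variation distance
$\varepsilon$ of $\mu$ after $n^c(1+\log(1/\varepsilon))$ steps.
\end{Theorem}

The proof, in Appendix \ref{app:mix}, uses (\ref{eq:slide}) and is
independent of Theorem \ref{thm:per}. By independent runs of the chain, the
conditional $p$ value of any test statistic is estimated within
$\varepsilon$, with high probability, in a number of steps polynomial in
$n$ and $1/\varepsilon$.

\section{Examples}
Consider the $6\times6$ ladder $|i-j|\le3$, with all margins equal to $1$
and the change point $(3,3)$. Its pencil is
\[
 \begin{array}{|c|c|c|c|c|c|}\hline
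 t&t&t&1&0&0\\ \hline
 t&t&t&1&1&0\\ \hline
 t&t&t&1&1&1\\ \hline
 1&1&1&1&1&1\\ \hline
 0&1&1&1&1&1\\ \hline
 0&0&1&1&1&1\\ \hline
 \end{array}\ .
\]
Each triangular block has rook numbers $(r_0,r_1,r_2,r_3)=(1,6,7,1)$, and
there are $(k!\,r_{3-k})^2$ tables with $x_B=k$. Thus
\[
 Z(t)=1+49t+144t^2+36t^3.
\]
Its zeros are approximately $-0.0218$, $-0.3514$ and $-3.6268$. For
$\gamma=0$ the three Bernoulli variables have success probabilities
$0.979$, $0.740$ and $0.216$.

The next two examples, with $I=J=4$ and unit margins, show the roles of the
hypotheses. First let $S$ consist of the diagonal and the cells $(1,3)$,
$(2,4)$, $(3,2)$, $(4,1)$, with the change point $(2,2)$. This is not a
ladder, and $Z(t)=1+t^2$. Giving the other cells a small positive weight
shows that TP$_2$ cannot be dropped even for complete tables.

Next let $S$ be the ladder $|i-j|\le1$ and let $B=\{(1,2),(3,4)\}$. This is
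the set of cells with $j>m_i$ for the increasing staircase $m=(1,3,3,4)$,
which is the orientation in \cite{AJQ}. Now $Z(t)=2+2t+t^2$, whose zeros
are not real.

\section{Discussion}
The inequality in Lemma \ref{lem:mixed} concerns only the incomparable
pairs with one cell in $B$ and one outside. These pairs index one of the
three families of binomials in the Gr\"obner basis of \cite{AH}. This
family accounts for the real zeros, and it also reduces the mixing problem
to cycles that lie entirely inside or outside $B$.

Theorem \ref{thm:real} is special to two-way tables. In a
$2\times2\times2$ table with all one-way margins $(2,1)$, give the top cell
weight $5$ and the others weight $1$, and let $B$ be the bottom cell. The
weights are log-supermodular, but $Z(t)$ is proportional to $2+6t+5t^2$,
which has no real zero.

The exponent obtained in Theorem \ref{thm:mix} is far too large to guide
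the choice of a burn-in period, and we do not know its true value. We also
do not know whether that theorem holds with TP$_2$ weights, or whether the
results hold under the binomial sampling mentioned in
\cite[Section 4]{AH}.

\appendix
\section{Proof of Theorem \ref{thm:per}}\label{app:per}
Let $H$ be the open upper half-plane. We use the following result, which is
\cite[Theorem 3.4]{BHVW} with the row variables set to $1$.

\begin{Theorem}[\cite{BHVW}]\label{thm:BHVW}
Suppose that the $j$-th column of a square matrix has the form
$(y_j,\dots,y_j,1,\dots,1)'$ with $y_j\in H$, where the number of entries
$y_j$ may depend on $j$. Then the permanent is not zero.
\end{Theorem}

The next lemma is a form of a known criterion for interlacing (see
\cite{SV}). We include a proof.

\begin{Lemma}\label{lem:arg}
Let $f,g$ be nonzero polynomials with nonnegative coefficients. Suppose
that $g+\lambda f$ and $g+\lambda tf$ have no zeros in $H$ for every
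$\lambda>0$. Then $f$ and $g$ have no zeros in $H$, and
$0\le\arg(g(t)/f(t))\le\arg t$ for $t\in H$.
\end{Lemma}

\begin{proof}
The first assertion follows from Hurwitz's theorem. Put $R=g/f$. On $H$,
both $R$ and $R/t$ omit $(-\infty,0]$. Thus $u=\arg R$ and $v=\arg(R/t)$
are harmonic functions with values in $(-\pi,\pi)$. Both tend to $0$ at the
positive real axis, so $u=v+\arg t$ on $H$. At the negative real axis this
identity gives $\liminf u\ge0$ and $\limsup v\le0$. The maximum principle
for bounded harmonic functions, which allows the exceptional boundary
points $0$ and $\infty$, yields $u\ge0\ge v$.
\end{proof}

\begin{Lemma}\label{lem:two}
Suppose that in an $N\times N$ pencil, $a_{ij}$ is nondecreasing in $i$ and
$b_{ij}$ is nonincreasing in $i$. Then the permanent is real-rooted.
\end{Lemma}

\begin{proof}
By taking a limit we may assume that all $a_{ij},b_{ij}$ are positive. Call
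a column of this kind {\em monotone}. Call a column {\em simple} if it is
$(y,\dots,y,1,\dots,1)'$ with $y=\lambda$ or $y=\lambda t$ for some
$\lambda>0$. We claim that if every column is simple or monotone, then the
permanent has no zero in $H$. As in \cite[Lemma 3.1]{BHVW}, we replace one
column at a time, using induction on the number of monotone columns. If
there are none, the claim follows from Theorem \ref{thm:BHVW} and Hurwitz's
theorem, since the permanent is positive for $t>0$.

Otherwise fix a monotone column $(a_i+tb_i)$. Let $c_i(t)$ be the permanent
obtained by deleting this column and the $i$-th row. For $1\le l<N$ put
\[
 f_l=\sum_{i\le l}c_i,\qquad g_l=\sum_{i>l}c_i,\qquad h=\sum_{i=1}^Nc_i .
\]
Each of $h$, $g_l+\lambda f_l$ and $g_l+\lambda tf_l$ is the permanent
obtained by replacing the fixed column with a simple one. By induction,
none has a zero in $H$.

Fix $t\in H$, and let $\Sigma$ be the convex cone spanned by $1$ and $t$.
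By Lemma \ref{lem:arg}, $R_l=g_l/f_l$ lies in $\Sigma$. Since
$0\le\arg(1+R_l)\le\arg R_l$, both $g_l/h=R_l/(1+R_l)$ and
$tf_l/h=t/(1+R_l)$ lie in $\Sigma$. Summation by parts gives
\[
 \frac1h\sum_{i=1}^N(a_i+tb_i)c_i=a_1+tb_N
 +\sum_{l<N}(a_{l+1}-a_l)\frac{g_l}{h}
 +\sum_{l<N}(b_l-b_{l+1})\frac{tf_l}{h}.
\]
Every term on the right lies in $\Sigma$, and $a_1>0$. The angle of
$\Sigma$ is less than $\pi$, so the sum is not zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:per}]
(a) We always have $i\to i$, and $i\to i'$ holds whenever row $i'$ is
constant. So an extension of an ordered pencil is ordered, and it suffices
to treat an ordered square pencil. If the $a$-part of a row is zero, we
remove its factor $t$. Let $u_1,u_2,\dots$ be the constant rows and
$v_1,\dots,v_m$ the others, whose two parts are both nonzero. Every
tournament has a Hamiltonian path, so we can number the latter rows so that
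$1\to2\to\dots\to m$.

For $i=1,\dots,m-1$ in turn, let $\kappa$ be the minimum of
$a_{i+1,j'}/a_{ij'}$ over the $j'$ with $a_{ij'}>0$. Then
$a_{i+1,j}\ge\kappa a_{ij}$ for all $j$. Applying (\ref{eq:order}) with a
minimizing $j'$ gives $b_{i+1,j}\le\kappa b_{ij}$ for all $j$. In
particular $\kappa>0$. Divide row $i+1$ by $\kappa$, which does not affect
(\ref{eq:order}). After these scalings, $v_1,\dots,v_m$ satisfy the
monotonicity conditions of Lemma \ref{lem:two}.

For $K>0$, place the rows $v_m+Ku_1+\dots+K^su_s$, $s=1,2,\dots$, below
them, where $v_m=0$ if $m=0$. Lemma \ref{lem:two} applies to this square
matrix. Divide the $s$-th new row by $K^s$ and let $K\to\infty$. The row
tends to $u_s$, which proves (a).

(b) Suppose that neither $1\to2$ nor $2\to1$ holds, and keep only these two
rows. There are $j,j'$ with $b_{1j}a_{2j'}>a_{1j'}b_{2j}$. Then
$a_{1j}=b_{2j'}=0$, and there are two cases.

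If $a_{2j}=b_{1j'}=0$, the two columns are $t\beta$ and $\alpha$, where
$\alpha,\beta\in\mathbb R^2_{\ge0}$ and $\det(\beta,\alpha)>0$. Append a
row with entries $\lambda>0$ and $1$ in these columns and $0$ elsewhere. In
the permanent, this has the effect of replacing them with the single column
$t\beta+\lambda\alpha$. Otherwise one of the two columns already has this
form, with $\lambda=1$, $\beta=(\beta_1,0)'$, $\alpha=(0,\alpha_2)'$ and
$\beta_1\alpha_2>0$, and we keep that column only.

Interchanging the rows and using new copies of the columns, we obtain in
the same way a column $t\tilde\beta+\tilde\lambda\tilde\alpha$ with
$\det(\tilde\beta,\tilde\alpha)<0$. Put $p=\per(\beta,\tilde\alpha)$ and
$q=\per(\alpha,\tilde\beta)$. The resulting extension has permanent
\[
 \per(\beta,\tilde\beta)\,t^2+(\tilde\lambda p+\lambda q)\,t
 +\lambda\tilde\lambda\per(\alpha,\tilde\alpha).
\]
Its discriminant is
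$(\tilde\lambda p-\lambda q)^2-4\lambda\tilde\lambda D$, where
\[
 D=\per(\beta,\tilde\beta)\per(\alpha,\tilde\alpha)-pq
 =-\det(\beta,\alpha)\det(\tilde\beta,\tilde\alpha)>0.
\]
If the second case occurs both times, then $p=q=0$ and the discriminant is
negative. Otherwise the ratio $\lambda/\tilde\lambda$ is at our disposal.
The infimum of $(\tilde\lambda p-\lambda q)^2/(\lambda\tilde\lambda)$ is
then $0$, so the discriminant can be made negative.
\end{proof}

\section{Proof of Theorem \ref{thm:mix}}\label{app:mix}
We use canonical paths with an encoding, as in \cite{JS}. The idea of
building them by mountain climbing is taken from \cite{BRVV}, where it
controls the number of colored edges, and from \cite{DJM}, where it
controls the position in a ladder. Here both must be controlled, and the
number of colored edges must be kept exactly.

We work in the expanded table and again write $S$ and $B$ for its cells and
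its subtable. The set $S$ is closed under meets and joins, its rows are
intervals, and $B$ is an ideal. In particular Lemma \ref{lem:mixed}
applies. Regard the cells as edges of a bipartite graph on the rows and
columns. Call the cells of $B$ {\em black} and the other cells of $S$
{\em white}. Let $\Omega$ be the set of perfect matchings with exactly $k$
black cells. The uniform distribution on $\Omega$ induces $\mu$.

All constants implied by $O(1)$ are absolute. Two sets of cells are
{\em close} if they differ in $O(1)$ cells, and two pairs of sets are close
if their components are. Let $X,Y$ be matchings covering the same vertices.
List the cycles of $X\triangle Y$ in the order of their first rows. A
{\em recombination} of $(X,Y)$ is a pair $(X\triangle E,Y\triangle E)$,
where $E$ is a union of $O(1)$ intervals of this list and $O(1)$ subpaths
of the cycles. We say that it is obtained by {\em exchanging} $E$. Its
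components need not be matchings.

A {\em route} for $(X,Y)$ is a sequence of $n^{O(1)}$ pairs of matchings,
each covering the same vertices as $X$, such that
\begin{itemize}
\item it starts at $(X,Y)$ and ends at $(Y,X)$;
\item consecutive pairs are close;
\item each pair is close to a recombination of $(X,Y)$.
\end{itemize}
Routes will be nested to depth three only, so the constants remain
absolute. We first recall the mountain climbing lemma.

\begin{Lemma}\label{lem:climb}
Let $(h_p)_{p\in\mathbb Z}$ be an integer sequence of period $m$ with
$|h_{p+1}-h_p|\le1$. Suppose that it has a maximum at $0$ and a minimum at
$m_0\in[0,m]$. Then there is a sequence of distinct pairs
$(p,q)\in[m_0-m,0]\times[0,m_0]$ with $h_p=h_q$, from $(0,0)$ to
$(m_0-m,m_0)$, in which each step is of one of two kinds. Either one index
changes by $1$ and the height is unchanged, or both indices change by $1$
and the height changes.
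\end{Lemma}

\begin{proof}
Level stretches can be crossed by steps of the first kind. The constant
case is therefore clear, and otherwise we may contract these stretches. In
the graph of steps of the second kind, the two specified pairs then have
degree $1$, and every other pair has degree $0$, $2$ or $4$. Hence the two
pairs lie in one component.
\end{proof}

\begin{Lemma}\label{lem:cycle}
Let $X,Y$ be the two perfect matchings of a cycle $C$ whose cells all have
the same color. Then $(X,Y)$ has a route using only cells of that color.
\end{Lemma}

\begin{proof}
Reversing the orders of both rows and columns interchanges the roles of the
colors, so let $C$ be black. For a row $r$, the set
$B_r=\{j:(r,j)\in B\}$ is an interval. It contains the {\em span} of $r$,
by which we mean the closed interval between its two neighbors on $C$.

Go around $C$, traversing the span of each row in unit steps, and take the
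column index as the height. Apply Lemma \ref{lem:climb}. Each step
determines a pair of rows $(r,s)$ with overlapping spans, one on each of
the two arcs between the largest and the smallest column of $C$. The
columns of $C$ are distinct, so at most one of $r,s$ changes from one step
to the next. When it changes, it is replaced by a neighboring row on its
arc. To $(r,s)$ we associate the recombination that exchanges the path from
$r$ to $s$ through the largest column. In one of its components, $r$ has
two cells and $s$ has none. In the other component the roles are reversed.
All other vertices are covered exactly once.

Call $(r,s)$ {\em good} if $B_s$ contains a neighbor of $r$ on $C$ and
$B_r$ contains a neighbor of $s$ on $C$. For a good pair, each component
becomes a black perfect matching when a suitable cell is moved, within its
column, from the doubly covered row to the empty row. The first and last
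pairs are good, because their rows share a column. Their matchings are
close to $(X,Y)$ and to $(Y,X)$, respectively. So we have a route if all
pairs are good.

If a pair is not good, then one span, say that of $s$, lies in the interior
of the span $[j,j']$ of $r$, and $B_s$ lies strictly between $j$ and $j'$.
Call $s$ the {\em inner} row. Up to this point we have used only that the
sets $B_r$ are intervals. If all rows of $C$ are mixed, these sets are
nested by (\ref{eq:slide}). We can then reorder the columns to make them
initial intervals, so that no inner row exists. This proves the lemma for
cycles whose rows are all mixed.

In the general case, every inner row is mixed. Indeed, take $j''\in B_s$.
If $s<r$, then $(s,j)=(s,j'')\wedge(r,j)$ is black, a contradiction. So
$s>r$, and $(s,j')=(s,j'')\vee(r,j')$ is a cell, which must be white.

Consider a maximal run of pairs that are not good. While $s$ is inner, the
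height stays in the interior of the span of $r$, so $r$ cannot change. If
$s$ is replaced by a neighboring row and the pair is still not good, that
row is again the inner one, since it has a column strictly between $j$ and
$j'$. Thus the good pairs just before and after the run are $(r,s_0)$ and
$(r,s_1)$, and all rows strictly between $s_0$ and $s_1$ on their arc are
mixed. Let $(U_0,V_0)$ and $(U_1,V_1)$ be the matchings of these two good
pairs. If at most one row lies between $s_0$ and $s_1$, they are close.

Otherwise let $P$ be the path formed by the cells of $C$ in the
intermediate rows. Its ends are columns. Outside $P$, the pairs $(U_0,V_0)$
and $(U_1,V_1)$ are close. One alternating matching of $P$ is contained in
$U_0$ and $V_1$, and the other in $U_1$ and $V_0$. The first and last rows
of $P$ are mixed, so one of them has black cells in both end columns. Move
the end cell of $P$ in that row to the other end column. This closes $P$
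into a black cycle $C'$ with mixed rows. One perfect matching $M$ of $C'$
is an alternating matching of $P$. The other one, $M'$, is close to the
other alternating matching of $P$.

Interchanging the indices $0$ and $1$ if necessary, assume that
$M\subset U_0\cap V_1$. By the case already proved, $(M,M')$ has a black
route. As $(T,T')$ runs through it, the pairs
\[
 \bigl((U_0\setminus M)\cup T,\ (V_1\setminus M)\cup T'\bigr)
\]
are pairs of black perfect matchings on the vertices of $C$. They start
close to $(U_0,V_0)$, end close to $(U_1,V_1)$, and are close to
recombinations of $(X,Y)$. Inserting them in place of each run completes
the route.
\end{proof}

\begin{Lemma}\label{lem:route}
Every $(X,Y)\in\Omega\times\Omega$ has a route contained in
$\Omega\times\Omega$.
\end{Lemma}

\begin{proof}
Assume $X\ne Y$. Call a vertex of $X\triangle Y$ a {\em gate} if its two
cells have different colors. Every gate is mixed. Call a set of $N$ cells,
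exactly $k$ of them black, {\em repairable} if all vertices except $O(1)$
gates are covered exactly once, and each exceptional gate has either no
cell or one cell of each color.

A repairable set is close to a member of $\Omega$. To see this, note that
it has as many empty rows as doubly covered rows, and pair them. If the
empty row of a pair has the smaller index, move the black cell into it.
Otherwise move the white cell into it. By (\ref{eq:slide}) this can be done
keeping the column and the color of the cell. Then treat the columns in the
same way. It is therefore enough to construct a route with repairable sets
in place of matchings.

Cut the cycles of $X\triangle Y$ at the gates into monochromatic
{\em pieces}. A cycle without gates is a single piece. Go through the
cycles in their listed order, traversing the cells of $Y$ from rows to
columns. Start each cycle at a row gate if it has one, and otherwise at a
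column gate if it has one. This gives a list $P_1,\dots,P_m$ of the pieces.
Let $d_p$ be the number of black cells of $Y$ minus the number of black
cells of $X$ in $P_1\cup\dots\cup P_p$. Define $e_p$ in the same way for
white cells. Then $d_m=e_m=0$, and we extend the indices periodically.

A piece of even length changes neither $d_p$ nor $e_p$. A piece of odd
length joins a row gate to a column gate and changes one of them by $1$. By
the choice of the starting points, $d_p+e_p\in\{0,1\}$. Hence the height
$h_p=d_p-e_p$ determines both $d_p$ and $e_p$.

After a shift of indices, apply Lemma \ref{lem:climb} to $(h_p)$. To each
pair $(p,q)$ associate the recombination $(U,V)$ that exchanges
$P_{p+1},\dots,P_q$. Since $h_p=h_q$, both $U$ and $V$ have $k$ black and
$N-k$ white cells. They fail to be matchings only at the gates between an
exchanged piece and an unexchanged piece, and there are at most four of
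these. Thus $U$ and $V$ are repairable. These recombinations lead from
$(X,Y)$ to $(Y,X)$, and it remains to interpolate each step.

A step exchanges either one piece of even length or two pieces of odd
length. In the latter case the two pieces join the same two heights, so
they have the same color and are vertex-disjoint. The size of $U$ is
preserved, so $U$ contains the larger alternating matching of one piece and
the smaller alternating matching of the other. We treat black pieces, the
white case being symmetric. If the step exchanges only two cells, there is
nothing to do.

We close the piece or pieces into a black cycle $C$, unless we already have
a cycle. If two of the ends are rows $r<s$, move the end cell in row $s$ to
row $r$, within its column. It stays black by (\ref{eq:slide}). If two of
the ends are columns, do the same for them. The parts of $U$ and $V$ on the
pieces become the two perfect matchings of $C$.

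Now replace these parts by the successive pairs in the route for $C$ given
by Lemma \ref{lem:cycle}. The number of cells of each color is unchanged.
Each interior vertex of a piece is covered once. Each end gate has at most
one black cell, and its white cell, if present, is untouched. Hence all the
resulting sets are repairable. Up to $O(1)$ cells, a subpath of $C$ is a
union of $O(1)$ subpaths of $X\triangle Y$, so the resulting pairs are
close to recombinations of $(X,Y)$. They begin close to $(U,V)$ and end
close to the next recombination.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Fix a route as in Lemma \ref{lem:route} for every $(X,Y)$. A given pair
$(U,V)$ lies on only $n^{O(1)}$ of these routes. Indeed, there are
$n^{O(1)}$ choices for the recombination close to it. The recombination
determines $X\triangle Y$, and then there are $n^{O(1)}$ choices for the
exchanged set, which determines $(X,Y)$. Consequently each $U\in\Omega$
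occurs at most $n^{O(1)}|\Omega|$ times as a first component.

Let $F$ be a function on the fiber, regarded also as a function on
$\Omega$. The Cauchy--Schwarz inequality along the routes gives
\begin{align*}
 \Var_\mu F&=\frac1{2|\Omega|^2}\sum_{X,Y\in\Omega}(F(X)-F(Y))^2\\
 &\le n^{O(1)}\sum_{\Bx}\mu(\Bx)\max_{\By}(F(\Bx)-F(\By))^2,
\end{align*}
where $\By$ ranges over the tables in the fiber with
$\|\Bx-\By\|_1=O(1)$.

For such $\Bx$ and $\By$, subtract their entrywise minimum from both. The
remainders lie in a common fiber of total frequency $O(1)$, which has
$O(1)$ elements. By Theorem \ref{thm:AH}, $\Bx$ and $\By$ are therefore
joined within the fiber by $O(1)$ moves from ${\cal B}^*$. There are
$n^{O(1)}$ tables at distance $O(1)$ from a given one, and their
probabilities agree up to factors $n^{O(1)}$. Moreover, the transition
matrix $Q$ of the basic chain gives probability at least $1/(2n^6)$ to each
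feasible move. It follows that
\[
 \Var_\mu F\le n^{O(1)}\sum_{\Bx,\By}\mu(\Bx)Q(\Bx,\By)(F(\Bx)-F(\By))^2 .
\]
Thus the spectral gap $g$ of $Q$ is at least $n^{-O(1)}$. A lazy reversible
chain is within $\varepsilon$ of $\mu$ after
$\lceil g^{-1}\log(1/(\varepsilon\min\mu))\rceil$ steps
(\cite[Chapter 12]{LP}). Since $\min\mu\ge1/N!$, the theorem follows.
\end{proof}

\end{document}
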